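# Sign Gradient Descent Neurons Are Minimax Optimal: The Exact Cost of Depth in ANN-to-SNN Conversion

Claude

*Autonomous unpublished manuscript*

## Abstract

Oh and Lee showed that a spiking neuron can run sign gradient descent (signGD), and used this to convert artificial neural networks (ANNs) with general nonlinearities into spiking neural networks (SNNs). Their equivalence theorem gives no error bound for the converted network. We determine the optimal worst-case error exactly, for every depth $L$ and every number of time steps $T$. With explicit layer-wise step sizes, signGD neurons attain this error. No other deterministic neuron model with binary spikes on the same wiring does better. For 1-Lipschitz layers the value is
$$2^{-(T+L)}\sum_{k=0}^{L}\binom{T+L}{k}.$$
We also (i) show that the order $T^L2^{-T}$ is already unavoidable for ReLU networks, (ii) find the exact optimum for multi-level spikes, and (iii) prove that a schedule shared by all layers can require latency exponential in the depth.

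## 1. Introduction

An SNN computes with neurons that exchange binary pulses, which suits low-power hardware. A common way to obtain one is to replace each unit of a trained ANN by a spiking neuron. The result only approximates the ANN, so the central question is how many time steps a given accuracy costs.

Oh and Lee (2024) studied conversion through optimization. Their Theorem 5.3 identifies a neuronal dynamics with signGD, provided that incoming and outgoing spikes are coded with one common step size schedule. This allows the conversion of GELU, max pooling and layer normalization. However, it does not say (i) how fast a network of such neurons converges, (ii) which schedule to use, or (iii) whether another neuron would be faster. Their convergence bound, Theorem 4.3, concerns a single integrate-and-fire neuron and has order $\sqrt{(\log T)/T}$ for exact input. Their signGD schedules are found empirically.

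We answer all three questions in the worst case. We give each layer its own schedule, computed by a short recursion from the Lipschitz constants. We then prove that the resulting error bound equals the minimax error over all spiking conversions. Competing neurons may have unlimited memory, use any coding scheme, and know both the network and $T$ in advance.

At fixed depth and fixed Lipschitz constants, the optimal latency for error $\varepsilon$ is therefore
$$\log_2(1/\varepsilon)+L\log_2\log_2(1/\varepsilon)+O(1).$$
If $\Lambda$ is the product of the Lipschitz constants, $O(L+\log(\Lambda/\varepsilon))$ steps always suffice. In contrast, a shared nonincreasing schedule with steps at most $1/2$ needs at least $\max\{L+1,\Lambda\}\ln\frac1{2\varepsilon}$ steps in the worst case.

## 2. Related Works

**ANN-to-SNN conversion.** Rate coding leaves errors of order $1/T$ (Rueckauer et al., 2017). Weighted spikes give exponentially fine resolution (Kim et al., 2018). Stöckl and Maass (2021) obtain resolution $2^{-K}$ by spending $K$ steps on each layer in turn. Gu et al. (2025) shorten this wait with ternary spikes and base-two weights, choosing the delay empirically. Differential and predictive coding send corrections through multi-threshold neurons (Huang et al., 2025; Liu et al., 2026). Oh and Lee (2026) study how SNNs track firing-rate networks, and obtain geometric approach to an error band under a contraction assumption. We know of no earlier exact minimax result for conversion, or of a matching depth-dependent lower bound for arbitrary neuronal dynamics.

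**Redundant representations.** Overlapping search steps are a classical way to correct inaccurate comparisons. They appear in $\beta$-encoders (Daubechies et al., 2006) and in successive-approximation converters (Ogawa et al., 2010). The single-neuron step of our upper bound is this idea, in essentially the form used by Ogawa et al. On-line arithmetic uses redundancy to pipeline operations (Trivedi and Ercegovac, 1977), including with two digits and a base below two (Di Gianantonio, 1996). Our contribution is the optimal redundancy across a whole network, together with the lower bounds.

**Search and relay networks.** The binomial sum above also governs continuous search with $T+L$ questions and $L$ lies (Rivest et al., 1980). We borrow from that literature the adversary that keeps the larger remaining set. A Pascal-type error recursion also appears for Gaussian relay cascades (Domanovitz et al., 2023). In our setting every bit arrives intact. The loss arises because a neuron must fire before it knows its operands.

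## 3. Preliminaries

Fix $L\ge1$ and $\lambda=(\lambda_1,\dots,\lambda_L)$ with every $\lambda_\ell\ge1$. Write $\Lambda=\prod_\ell\lambda_\ell$. All Lipschitz constants refer to the maximum norm.

**Definition 3.1 (Networks).** The class $\mathcal N(\lambda)$ consists of finite feedforward networks with layers $0,\dots,L$ and an output unit in layer $L$. A unit $v$ in layer $0$ holds one input coordinate $y_v=x_v\in[-1,1]$. A unit in layer $\ell\ge1$ has parents in earlier layers and computes
$$y_v=\varphi_v(y_{\mathrm{pa}(v)}),$$
where $\varphi_v:\mathbb R^{\mathrm{pa}(v)}\to[-1,1]$ is $\lambda_\ell$-Lipschitz. Width is unrestricted.

Any network with bounded inputs and locally Lipschitz operators has this form for some $\lambda$. Divide each activation by a bound on its magnitude, and clip arguments and values to $[-1,1]$. This covers ReLU, GELU, max pooling, softmax, products, and layer normalization with a positive stabilizing constant.

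**Definition 3.2 (Spiking conversion).** A conversion places one neuron at each unit. Neuron $v$ emits $s_v(t)\in\{0,1\}$ at times $t=1,\dots,T$.

- In layer $0$, $s_v(t)$ is any function of $x_v$.
- In later layers, $s_v(t)$ is any function of the parents' spikes at times $1,\dots,t$.
- The readout is any function of the output neuron's $T$ spikes.

These functions may depend on $v$, $t$, $T$ and the network. The minimax error is
$$\mathcal E(\lambda,T)=\sup_{N\in\mathcal N(\lambda)}\ \inf_{\text{conversions of }N}\ \sup_x\big|\text{readout}(x)-N(x)\big|.$$

A signGD neuron with schedule $\eta$ starts from $\hat y_v(0)=0$ and updates
$$
\begin{aligned}
s_v(t)&=\mathbb H\big(\hat y_v(t-1)-g_v(t)\big),\\
\hat y_v(t)&=\hat y_v(t-1)-\eta(t)\,(2s_v(t)-1).
\end{aligned}\tag{1}
$$
Here $\mathbb H$ is the Heaviside function with $\mathbb H(0)=1$. The *target* is $g_v(t)=\varphi_v(\hat y_{\mathrm{pa}(v)}(t))$, or $g_v(t)=x_v$ in layer $0$. The readout is the output neuron's $\hat y_v(T)$. With a common $\eta$, this is the dynamics of Oh and Lee (2024, Theorem 5.3) for squared loss and their deterministic input encoder.

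## 4. Optimal Neuronal Dynamics

In this section, we define the schedules and state that they are optimal.

### 4.1. Theoretical Analysis

**Definition 4.1 (Layer-wise schedules).** Put $\delta_0(t)=0$ and $E_\ell(0)=1$. For $\ell\ge1$ and $t\ge0$, put
$$\delta_\ell(t)=\min\{1,\lambda_\ell E_{\ell-1}(t)\}.$$
For $\ell\ge0$ and $t\ge1$, define
$$\eta_\ell(t)=\frac{E_\ell(t-1)-\delta_\ell(t)}2,\qquad E_\ell(t)=\delta_\ell(t)+\eta_\ell(t).\tag{2}$$
Every neuron in layer $\ell$ runs (1) with schedule $\eta_\ell$.

This keeps the spike-based implementation of Oh and Lee. Consider an operand $b+\sum_jW_j\hat y_j(t)$ drawn from layer $k$. It starts at $b$ and changes at time $t$ by
$$-\eta_k(t)\Big(2\sum_jW_js_j(t)-\sum_jW_j\Big).$$
Integration thus uses the presynaptic schedule, while the reset uses the neuron's own. Skip connections add one such term per presynaptic layer.

**Theorem 4.2.** *For every network in $\mathcal N(\lambda)$, every input, every unit $v$ in layer $\ell$ and every $t\ge0$, the neurons of Definition 4.1 satisfy*
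$$|\hat y_v(t)-y_v|\le E_\ell(t).$$
*Moreover, for every $T$,*
$$\mathcal E(\lambda,T)=E_L(T).$$
(Proof at B.1 and B.2.)

The schedules do not depend on $T$, so the same dynamics is minimax optimal at all stopping times.

### 4.2. Convergence Analysis

Let $B_L(T)=2^{-(T+L)}\sum_{k=0}^L\binom{T+L}{k}$.

**Corollary 4.3.** (Proof at B.3.)

- **(Exact value)** *If every $\lambda_\ell=1$, then $\mathcal E(\lambda,T)=B_L(T)$.*
- **(Finite time)** *In general,*
$$B_L(T)\le\mathcal E(\lambda,T)\le\Lambda B_L(T)\le\Lambda(3/2)^L(3/4)^T.$$
*The error is at most $\varepsilon\in(0,1)$ once $T\ge1.41L+2.41\log_2(\Lambda/\varepsilon)$.*
- **(Asymptotics)** *For fixed $\lambda$ and $T\to\infty$,*
$$\mathcal E(\lambda,T)\sim\frac{\Lambda}{2^LL!}\,T^L2^{-T}.$$

Inverting the last relation gives the latency formula in the introduction.

### 4.3. Interpretation

The result has three consequences. First, the optimal step balances two risks. A distant estimate moves the right way and can retain error $E_\ell(t-1)-\eta$. A nearby estimate can be misled by its parents and reach error $\delta_\ell(t)+\eta$. Equation (2) makes these equal.

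Second, a layer should wait while its parents are too inaccurate. Its step size is zero whenever $\lambda_\ell E_{\ell-1}(t)\ge1$.

Third, depth costs time even though a spike may cross every layer within one step. Since $B_L(L)>1/2$, the minimax error exceeds $1/2$ for all $T\le L$.

## 5. Other Network and Spike Models

### 5.1. ReLU Networks

The exact lower bound uses specially designed multi-operand units. A separate argument shows that ordinary ReLU units force the same rate, up to a constant factor per layer.

Let $\mathcal E_{\mathrm{ReLU}}(L,T)$ be the minimax error over depth-$L$ networks whose units compute $\mathrm{ReLU}(w\cdot z)$ with $\|w\|_1\le1$.

**Theorem 5.1.** *For $1\le L\le T$,*
$$\frac38\Big(\frac{T}{1152L}\Big)^L2^{-T}\le\mathcal E_{\mathrm{ReLU}}(L,T)\le\Big(\frac{eT}{L}\Big)^L2^{-T}.$$
*The lower bound holds for the tree of fan-in $2^{T+2}$ in which each unit applies ReLU to the mean of its parents.* (Proof at B.4.)

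### 5.2. Multi-level Spikes

Suppose now that each spike takes one of $q\ge2$ values, with silence counted as a value. Replace the denominator $2$ in (2) by $q$. At time $t$, a neuron moves to a point nearest to its target among
$$\hat y_v(t-1)+(2j-q+1)\eta_\ell(t),\qquad j=0,\dots,q-1,\tag{3}$$
and transmits $j$. Ties may be broken in any fixed way. For $q=2$ this is (1), up to relabeling the spikes.

**Theorem 5.2.** *With these changes, Theorem 4.2 holds for $q$-valued spikes. If every $\lambda_\ell=1$, the minimax error is*
$$q^{-(T+L)}\sum_{k=0}^L\binom{T+L}{k}(q-1)^k.$$
(Proof at B.1–B.3.)

At fixed depth, ternary spikes therefore permit error of order $T^L3^{-T}$. Ternary codes with base-two weights have resolution only of order $2^{-T}$.

## 6. Comparison with Shared Schedules

We now show that tuning a common schedule cannot recover these bounds. Define $S_0=1$ and $S_\ell=1+\lambda_\ell S_{\ell-1}$. Then $S_L\ge\max\{L+1,\Lambda\}$.

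**Theorem 6.1.** *Let all neurons run (1) with one positive nonincreasing schedule satisfying $\eta(1)\le1/2$. Their worst-case error over $\mathcal N(\lambda)$ at time $T$ is at least*
$$\tfrac12(1+1/S_L)^{-T}.$$
*In particular, error $\varepsilon$ requires $T\ge S_L\ln\frac1{2\varepsilon}$.* (Proof at B.5.)

This covers the schedules $1/(t+1)$ and $0.15\cdot0.965^t$ used by Oh and Lee.

For twenty 1-Lipschitz layers and $T=64$, every such schedule has worst-case error above $0.025$. Definition 4.1 guarantees error below $10^{-6}$. If every $\lambda_\ell=2$, error $1/4$ requires $\Omega(2^L)$ steps with such a shared schedule and $O(L)$ steps with ours.

## 7. Conclusion

SignGD neurons with layer-wise schedules attain the exact minimax error of spiking conversion for Lipschitz networks. Asymptotically, each layer costs one factor of $T$ in the error. No neuronal dynamics avoids this cost, even on ReLU networks. Appendix A discusses the scope of these results.

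## A. Discussions & Future Works

**Scope.** Our results concern deterministic conversions that keep the wiring and use exact internal arithmetic. They measure worst-case activation error. We report no experiments and make no claim about classification accuracy or energy. Worst-case Lipschitz constants may be conservative for trained networks.

**Width and constants.** The upper bounds hold at every width, but the hard networks are very wide. The optimum at bounded fan-in remains open. So does the exact value for ReLU networks, where we have not optimized the constant in Theorem 5.1.

## B. Mathematical Proofs

Sections B.1 and B.2 treat every $q\ge2$. In this generality, the recursion reads
$$E_\ell(t)=\frac{E_\ell(t-1)+(q-1)\delta_\ell(t)}q,\qquad E_0(t)=q^{-t}.\tag{4}$$

### B.1. Upper bound in Theorems 4.2 and 5.2

Suppose $\delta_\ell$ is nonincreasing in $t$, as it is for $\ell=0$. Induction on $t$ in (4) gives
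$$\delta_\ell(t)\le E_\ell(t)\le E_\ell(t-1)\le1.$$
Then $\delta_{\ell+1}$ is also nonincreasing, so these inequalities hold in every layer. In particular $\eta_\ell(t)\ge0$. Since $\lambda_\ell\ge1$, we also have $E_\ell(t)\ge\delta_\ell(t)\ge E_{\ell-1}(t)>0$ for $\ell\ge1$.

We prove the error bound by induction on $\ell$, and within a layer on $t$. At $t=0$ it holds because $|y_v|\le1$. For $t\ge1$, abbreviate
$$p=\hat y_v(t-1),\quad p'=\hat y_v(t),\quad g=g_v(t),\quad\delta=\delta_\ell(t),\quad\eta=\eta_\ell(t).$$

If $\delta=1$, then $\eta=0$ and $E_\ell(t)=1$, so the bound persists. Otherwise $|g-y_v|\le\delta$. In layer $0$ this holds because the target is exact. In later layers it holds because every parent has error at most $E_{\ell-1}(t)$.

If $|g-p|\le q\eta$, some point of (3) lies within $\eta$ of $g$. Hence $|p'-y_v|\le\eta+\delta=E_\ell(t)$.

If $g-p>q\eta$, then $p'=p+(q-1)\eta\le g$, so $p'-y_v\le\delta$. In the other direction,
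$$y_v-p'\le E_\ell(t-1)-(q-1)\eta=\delta+\eta.$$
The case $g-p<-q\eta$ is symmetric. ∎

### B.2. Lower bound in Theorems 4.2 and 5.2

A *$t$-pair of gap $\Delta$* is a pair of inputs on which the output neuron emits the same first $t$ spikes, while the true outputs differ by at least $\Delta$. A $T$-pair of gap $\Delta$ forces readout error at least $\Delta/2$. It therefore suffices to prove the following lemma and let $\kappa\to0$.

**Lemma B.1.** *For every $0\le\ell\le L$, every $T$ and every $\kappa>0$, there is a depth-$\ell$ network with constants $\lambda_1,\dots,\lambda_\ell$ such that (i) its output attains both $-1$ and $1$, and (ii) every conversion has, for each $0\le t\le T$, a $t$-pair of gap $2(E_\ell(t)-\kappa)$.*

*Proof.* For $\ell=0$, the first $t$ spikes partition $[-1,1]$ into at most $q^t$ sets. One of them has diameter at least $2q^{-t}$, which gives the required pair.

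Let $\ell\ge1$. Choose $h>0$ with $7h\le2\kappa$ and $2h\le\delta_\ell(T)$. Let $N'$ be the network given by the lemma for depth $\ell-1$ and tolerance $h/\lambda_\ell$.

**Step 1: A number revealed in stages.** For $0\le t\le T$, let $D(t)$ be the largest multiple of $h$ not exceeding $\delta_\ell(t)-h$. Put $D(T+1)=0$. Then $D$ is nonincreasing, $D(0)\le1$, and
$$\delta_\ell(t)-2h\le D(t)\le\lambda_\ell E_{\ell-1}(t)-h\qquad(0\le t\le T).\tag{5}$$

For $1\le t\le T+1$, let $A_t$ be the set of multiples of $h$ with absolute value at most $D(t-1)-D(t)$. For $a\in\mathcal A=A_1\times\dots\times A_{T+1}$, put $V(a)=\sum_ta_t\in[-1,1]$. If $a$ and $a'$ agree in their first $t$ coordinates, then
$$|V(a)-V(a')|\le2D(t).\tag{6}$$

**Step 2: The network.** Let $P$ be the set of nonempty prefixes of elements of $\mathcal A$. By the Arzelà–Ascoli theorem, the set of $\lambda_\ell$-Lipschitz functions $[-1,1]^P\to[-1,1]$ contains a finite $h$-net $\mathcal F$ for the uniform norm. Include the constant function $1$ in $\mathcal F$.

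Take disjoint copies of $N'$, with separate inputs, whose outputs are $z_p$ for $p\in P$ and $c_f$ for $f\in\mathcal F$. The new output unit computes
$$\varphi(z,c)=\max_{f\in\mathcal F}\min\{f(z),c_f\},$$
with its arguments clipped to $[-1,1]$. This function is $\lambda_\ell$-Lipschitz, and the new output attains both $\pm1$. Setting one $c_f$ to $1$ and the others to $-1$ makes it equal to $f(z)$.

The network is now fixed. Consider any conversion of it.

**Step 3: The inputs.** The conversion restricts to a conversion of each copy. Let $p\in P$ have length $t+1$. By the induction hypothesis and (5), copy $p$ has a $t$-pair $(\xi_p^+,\xi_p^-)$ of gap $2D(t)/\lambda_\ell$.

Given $a\in\mathcal A$, feed copy $p$ with $\xi_p^+$ if $p$ is a prefix of $a$, and with $\xi_p^-$ otherwise. Let $z(a)$ be the resulting vector of activations.

The first $u$ spikes of this copy's output neuron depend only on $a_1,\dots,a_u$. Indeed, for $u\le t$ they do not depend on $a$ at all. For $u>t$, the copy's input is determined by $a_1,\dots,a_{t+1}$.

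Suppose $a$ and $a'$ first differ in coordinate $t+1$. The copy indexed by $(a_1,\dots,a_{t+1})$ then receives different members of its pair. By (6),
$$\lambda_\ell\|z(a)-z(a')\|_\infty\ge2D(t)\ge|V(a)-V(a')|.$$
Following McShane (1934), consider
$$z\longmapsto\min_{a\in\mathcal A}\big(V(a)+\lambda_\ell\|z-z(a)\|_\infty\big),$$
clipped to $[-1,1]$. This function is $\lambda_\ell$-Lipschitz and equals $V(a)$ at $z(a)$. Choose $f\in\mathcal F$ within $h$ of it, and fix the inputs of the remaining copies so that they select $f$.

For every $a$, the true output is now within $h$ of $V(a)$. The network's first $u$ output spikes depend only on $a_1,\dots,a_u$.

**Step 4: Counting.** For a spike word $w$ of length $t$, let $Z_w$ be the set of sums $a_1+\dots+a_t$ over prefixes that produce $w$. For the empty word this set is $\{0\}$. If $w$ has length $t-1$, then
$$\bigcup_{j=0}^{q-1}Z_{wj}=Z_w+A_t.$$

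Nonempty finite sets of reals satisfy $|Z+A|\ge|Z|+|A|-1$. Extend $w$ one symbol at a time, always choosing a largest $Z_{wj}$. The sizes $n_t$ of the chosen sets satisfy $n_0=1$ and
$$n_t\ge\frac1q\Big(n_{t-1}+\frac{2(D(t-1)-D(t))}h\Big).$$
For $e_t=hn_t/2+D(t)$, this becomes
$$e_t\ge\frac{e_{t-1}+(q-1)D(t)}q.$$
Since $e_0\ge1-2h$, equations (4) and (5) give $e_t\ge E_\ell(t)-2h$ for all $t\le T$.

Take the chosen word $w$ of length $t$. Complete a prefix attaining $\max Z_w$ with the largest allowed coordinates. Complete a prefix attaining $\min Z_w$ with the smallest. The two values of $V$ differ by at least
$$(n_t-1)h+2D(t)=2e_t-h.$$
Both inputs produce $w$, and their true outputs differ by at least
$$2e_t-3h\ge2E_\ell(t)-7h\ge2(E_\ell(t)-\kappa).\qquad∎$$

### B.3. Corollary 4.3 and the formula in Theorem 5.2

If every $\lambda_\ell=1$, then $\delta_\ell=E_{\ell-1}$. Conditioning on one trial shows that
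$$\Pr\big[\mathrm{Bin}(t+\ell,\,1-1/q)\le\ell\big]$$
satisfies (4). It also has the correct values at $t=0$ and at $\ell=0$. This proves both exact formulas.

Now let $q=2$. Induction in (4) gives $B_\ell(t)\le E_\ell(t)\le\lambda_1\cdots\lambda_\ell B_\ell(t)$. For $X\sim\mathrm{Bin}(T+L,1/2)$, Markov's inequality gives
$$B_L(T)\le2^L\,\mathbb E[2^{-X}]=(3/2)^L(3/4)^T.$$
Taking logarithms yields the stated sufficient value of $T$.

Finally, unrolling (4) gives
$$2^tE_\ell(t)=1+\frac12\sum_{u=1}^t2^u\delta_\ell(u).$$
Suppose $2^uE_{\ell-1}(u)\sim Cu^{\ell-1}$ with $C>0$. Then $\delta_\ell(u)=\lambda_\ell E_{\ell-1}(u)$ for all large $u$, so $2^tE_\ell(t)\sim C\lambda_\ell t^\ell/(2\ell)$. Starting from $2^tE_0(t)=1$ proves the asymptotic formula. ∎

### B.4. Theorem 5.1

The upper bound follows from Corollary 4.3, the inequality $\sum_{k\le L}\binom{T+L}{k}\le(e(T+L)/L)^L$, and $T+L\le2T$.

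For the lower bound, put $d=2^{T+2}$, $h=1/d$ and $n=\lfloor T/L\rfloor$. Fix any conversion of the stated tree. Restrict its inputs to $[0,1]$, so that each unit computes the mean of its $d$ parents.

An input of a unit $v$ means an assignment to the leaves of its subtree. For a set $X$ of such inputs, put
$$U(X)=y_v(X)+[0,h].$$
This is a finite union of intervals. Let $\mu(X)$ be its length. A *$t$-cell* is any nonempty set of inputs on which $v$ emits the same first $t$ spikes. Its *weight* is $2^t\mu(X)$. We use two facts.

- **(a)** For $t<T$, a $t$-cell contains a $(t+1)$-cell of at least the same weight. This follows from subadditivity of $\mu$.
- **(b)** For $t\le T$, a $t$-cell $X$ of weight at least $K\ge1$ satisfies $\operatorname{diam}y_v(X)\ge K2^{-t}-h\ge\frac34K2^{-t}$.

The set of all inputs of a unit is a $0$-cell of weight at least $1$. Facts (a) and (b) thus force error at least $\frac382^{-T}$. Since $n\ge T/(2L)$, this proves the theorem when $n\le576$.

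For $n>576$, apply the next lemma layer by layer. With (a), it gives the output unit a $T$-cell of weight at least $(n/576)^L$. Fact (b) then proves the theorem.

**Lemma B.2.** *Let $n>576$, $K\ge1$ and $t_0+n\le T$. If every parent of $v$ has a $t_0$-cell of weight at least $K$, then $v$ has a $(t_0+n)$-cell of weight at least $nK/576$.*

*Proof.* **Step 1: Moving the activation without changing early spikes.** By (a), each parent $i$ has nested $u$-cells of weight at least $K$ for $t_0\le u\le T$. Choose a *base input* $\xi_i$ in the last one. By (b), its $u$-cell contains an input $\xi_i^u$ whose activation differs from the base activation by at least $K2^{-u}/3$.

Let $G$ be a set of $\sigma d$ parents. For each $u$, at least half of these differences over $G$ have a common sign $\theta_u$. Start from any input $x$ of $v$ that uses the base inputs on $G$. For the parents in $G$ with sign $\theta_u$, replace $\xi_i$ by $\xi_i^u$, one parent at a time.

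These replacements preserve the first $u$ spikes of $v$. They move its activation in direction $\theta_u$, in steps of at most $h$, through a total distance of at least
$$r_u=\sigma K2^{-u}/6.$$
If $Y$ is the set of inputs visited, including $x$, then
$$U(Y)\supseteq U(\{x\})+\theta_u[0,r_u].\tag{7}$$

**Step 2: Doubling the weight.** Let $X$ be a $t$-cell of $v$ of weight at least $W>0$, where $t\ge t_0$. Suppose all its members use the base inputs on $G$. Let $m\ge24W/(\sigma K)$ be an integer with $t+m\le T$.

Let $X^+$ consist of the inputs that produce the same first $t$ spikes and differ from some member of $X$ only in the subtrees of $G$. We claim that $X^+$ contains a $(t+m)$-cell of weight at least $2W$.

Suppose not. By (a), every $u$-cell in $X^+$ with $t\le u\le t+m$ has $\mu<2W2^{-u}$. Write $X_w$ and $X_w^+$ for the members whose spike train begins with $w$. Since $\mu(X)\ge W2^{-t}$, at least $2^{u-t-1}$ words of length $u$ have $X_w\ne\emptyset$.

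Take such a word with $t\le u<t+m$. Let $b_w=\sup U(X_w)$ if $\theta_u=1$, and $b_w=\inf U(X_w)$ otherwise. By (7), the open interval
$$J_w=b_w+\theta_u\,(r_u/2,\ r_u)$$
lies in $U(X_w^+)$.

Fix a word $w'$ of length $t+m$. The set $U(X_{w'})$ and the intervals $J_w$ defined for prefixes of $w'$ are pairwise disjoint. To see this, note that every point of $J_w$ is more than $r_u/2$ from the convex hull of $U(X_w)$. Both $U(X_{w'})$ and the intervals of longer prefixes lie within $r_{u+1}=r_u/2$ of that hull.

Each $J_w$ is covered by the sets $U(X_{w'}^+)$ with $w'$ extending $w$. Summing over the $2^m$ possible words $w'$ therefore gives
$$\sum_{w'}\mu(X_{w'}^+)\ge\mu(X)+\sum_w|J_w|\ge2^{-t}\Big(W+\frac{m\sigma K}{24}\Big)\ge2W2^{-t}.$$
But every term on the left is smaller than $2W2^{-t-m}$. This contradiction proves the claim.

**Step 3: Iteration.** Choose $k$ with $24\cdot2^k\le n<48\cdot2^k$. Apply Step 1 at time $t_0$ to half of the parents, starting from the base inputs. This gives a $t_0$-cell of weight at least $K/12$.

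Among the other half, choose disjoint groups of sizes $\sigma_jd$, where
$$\sigma_j=2^{-2-\lceil(k-j)/2\rceil},\qquad j=0,\dots,k-1.$$
These sizes are integers, and $\sum_j\sigma_j\le1/2$.

Apply Step 2 to the groups in order, with $W_j=2^jK/12$. Each application leaves the later groups at their base inputs. Application $j$ takes
$$m_j=\frac{24W_j}{\sigma_jK}=2^{k+3-\lfloor(k-j)/2\rfloor}$$
steps, and $\sum_jm_j\le24\cdot2^k\le n$. The final weight is at least $2^kK/12\ge nK/576$. Fact (a) carries this weight to time $t_0+n$. ∎

### B.5. Theorem 6.1

Let $Q_c(t)$ be the trajectory of (1) with constant target $c$. At step $t$, its distance from $c$ changes by the map $r\mapsto|r-\eta(t)|$.

As $c$ ranges over $[-1/2,1/2]$, the initial distances fill $[0,1/2]$. If the distances at time $t-1$ fill $[0,b]$ with $b\ge\eta(t)$, those at time $t$ fill $[0,\max\{\eta(t),b-\eta(t)\}]$. Since $\eta(1)\le1/2$ and $\eta$ is nonincreasing, this applies at every step. Hence, for each $t\ge1$, some $c_t\in[-1/2,1/2]$ satisfies
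$$|Q_{c_t}(t)-c_t|=\eta(t).$$

We claim that for every $\ell$ and $t\ge1$, some depth-$\ell$ network and input have output error at time $t$ at least
$$M_\ell(t)=\min\{1/2,\,S_\ell\eta(t)\}.$$
For $\ell=0$, use the input $c_t$.

For $\ell\ge1$, take as parents disjoint examples for depth $\ell-1$ and times $u=1,\dots,t$. Let $z^*$ be their vector of true outputs, and $\hat z(u)$ their decoded vector at time $u$. For each $u\le t$,
$$\|z^*-\hat z(u)\|_\infty\ge M_{\ell-1}(u)\ge M_{\ell-1}(t).$$
Put $\theta=\operatorname{sgn}(c_t-Q_{c_t}(t))$ and define the output unit by
$$\varphi(z)=c_t+\theta\min\Big\{\frac12,\ \lambda_\ell\min_{1\le u\le t}\|z-\hat z(u)\|_\infty\Big\}.$$
This function is $\lambda_\ell$-Lipschitz and takes values in $[-1,1]$. The neuron's target equals $c_t$ through time $t$, so its estimate at that time is $Q_{c_t}(t)$. Its error is at least
$$\eta(t)+\min\{1/2,\lambda_\ell M_{\ell-1}(t)\}\ge M_\ell(t),$$
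which proves the claim.

Let $\varepsilon$ be the worst-case error at time $T$. We may assume $\varepsilon<1/2$. Every output error at time $t\le T$ is at most
$$\tau(t)=\varepsilon+\sum_{u=t+1}^T\eta(u).$$
A network with output $1$ shows that $\tau(0)\ge1$. Let $t_0<T$ be the last time with $\tau(t_0)\ge1/2$.

For $t_0<t\le T$, the claim gives $S_L\eta(t)\le\tau(t)$. Thus $\tau(t-1)\le(1+1/S_L)\tau(t)$, and
$$\tfrac12\le\tau(t_0)\le(1+1/S_L)^T\varepsilon.$$
The latency bound follows from $\ln(1+1/S_L)\le1/S_L$. ∎
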